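# Tight Convergence Rates for Sparse Parameter Averaging with Stale and Lost Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse parameter averaging (SPARTA) saves bandwidth by averaging only a fraction $p=1/H$ of the parameters at each step. On a slow network it overwrites local parameters with averages that are $\tau$ steps old. Its convergence theorem, however, assumes instant and reliable delivery, bounded gradients, and a common objective. We remove these assumptions. For $K$ workers and $T$ steps on $\mu$-strongly convex objectives with condition number $\kappa$, noise $\sigma$ and heterogeneity $\zeta$, we show that with random masks the worst-case error, beyond an exponentially decaying transient, is

$$\Theta\left(\frac{(1+p\tau)\,\sigma^2}{\mu KT}+\frac{\kappa(H+\tau)^2}{\mu T^2}\Big(\frac{\sigma^2}{H}+\zeta^2\Big)\right).$$

The lower bound holds for all non-increasing step sizes up to $1/L$ and all fixed weighted averages of the iterates. The upper bound extends to random delays and to messages lost by individual workers. We also prove that cyclic masks, which satisfy the original theorem, can diverge under delay however small the step sizes are.

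## 1. Introduction

Distributed training over slow links has to limit both how much the workers send and how long they wait. Federated Averaging (FedAvg) limits the first by averaging the models once in $H$ steps. SPARTA (Anonymous, n.d.) spreads the same traffic over all steps and lets training continue while messages are in transit. A late average replaces the local value, and a lost message is not resent.

The main theorem of the SPARTA paper (Theorem A.1 there) covers the synchronous method. Given a common objective and a bound $G^2/D$ on the second moment of each of the $D$ gradient coordinates, it bounds the error by

$$O\Big(\frac1{\mu KT}+\frac{\kappa+H}{\mu KT^2}\Big)\sigma^2+O\Big(\frac{\kappa H^2}{\mu T^2}+\frac{\kappa^3H^3}{\mu T^3}\Big)G^2. \tag{1}$$

Its proof needs communication to leave the mean of the workers unchanged. A stale overwrite breaks this property: it moves some coordinates of the mean back in time and leaves the others in place.

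Section 3 gives a model that includes delay and loss. Section 4 presents three results. The first is an upper bound that improves (1) at zero delay and holds for delays of any size. The second is a matching lower bound, which also identifies the best sharing rate. The third shows that under delay the choice between random and cyclic masks can decide whether the method converges. All proofs are in Appendix A.

## 2. Background

We minimize $f=\frac1K\sum_kf_k$ over $\mathbb R^D$. Each $f_k$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. Let $\theta^\star$ be the minimizer of $f$ and $f^\star=f(\theta^\star)$. Heterogeneity is bounded only at the optimum:

$$\frac1K\sum_k\|\nabla f_k(\theta^\star)\|^2\le\zeta^2 .$$

We write $d_k(\theta)=f_k(\theta)-f_k(\theta^\star)-\langle\nabla f_k(\theta^\star),\theta-\theta^\star\rangle$. A bar or "avg" denotes the mean over workers. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

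The bound (1) follows the analysis of Stich (2019a). For synchronous FedAvg, Khaled et al. (2020) and Woodworth et al. (2020) replaced $H^2G^2$ by $H\sigma^2$, up to logarithms. Koloskova et al. (2020) obtained $H\sigma^2+H^2\zeta^2$ for heterogeneous data, with step sizes $O(1/(LH))$. Glasgow et al. (2022) and Patel et al. (2024; 2026) give lower bounds and refinements, and Lee et al. (2022) analyze synchronous partial averaging. The shape of our rate at $\tau=0$ is therefore familiar from FedAvg.

Recent analyses of delayed sparse averaging modify the overwrite rule. AsyncMesh (Ajanthan et al., 2026) adds an estimate of the staleness and proves asymptotic consensus. LOSCAR-SGD (Maziane et al., 2026) uses a mean-preserving merge and proves a non-convex upper bound for identical data and bounded gradients. Yu et al. (2019) study model averaging with packet loss but without delay.

The closest result for overwriting is DEGAS (Wu et al., 2023), which follows the delay-tolerant methods of Feyzmahdavian et al. (2014) and Mishchenko et al. (2018). It replaces one of $m$ blocks of a single model using a stale evaluation of a deterministic operator, and its linear rate is slowed by at most a factor $1+\tau/m$. Our factor $1+p\tau$ and the coordinatewise expectation in Lemma A.2 have their counterparts there. That analysis has no gradient noise, local models or drift, which are the sources of the errors determined here. To our knowledge, no earlier rate covers SPARTA's asynchronous rule.

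## 3. SPARTA on an Unreliable Network

### 3.1. The Algorithm

All workers start at $\theta^0$, with $\|\theta^0-\theta^\star\|\le B$. Step $t$ consists of a local update followed by an overwrite:

$$u_k^t=\theta_k^t-\eta_t\big(\nabla f_k(\theta_k^t)+\xi_k^t\big),\qquad
\theta_{k,j}^{t+1}=\begin{cases}\bar u_j^{\,t-\tau_j^t}&k\in R_j^t,\\ u_{k,j}^t&k\notin R_j^t.\end{cases}\tag{2}$$

Here $R_j^t$ is the set of workers that receive coordinate $j$, and $\tau_j^t$ is the age of the message. Buffers start filled with the initial model, so $u_k^t=\theta^0$ for $t<0$.

Given the past, the noise vectors are independent across workers, have mean zero, and satisfy

$$\mathbb E\|\xi_k^t\|^2\le\sigma^2+4L\,d_k(\theta_k^t).$$

This is weaker than bounded variance.

### 3.2. The Network Model

The family $(R_j^t,\tau_j^t)_{j\le D}$ has the same law at every step. It is independent of everything up to and including local update $t$. Dependence between coordinates is arbitrary.

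#### 3.2.1. Delay

Each age $\tau_j^t$ is independent of $R_j^t$, takes values in $\{0,\dots,\tau_{\max}\}$, and has mean at most $\tau$. Its law may depend on $j$.

A mask has no effect until its message arrives. The model therefore covers Bernoulli masks with a fixed delay for each coordinate. It also covers fresh uniform subsets of size $pD$ with a common fixed delay.

#### 3.2.2. Message Loss

Given its size, $R_j^t$ is a uniform subset of the workers, and $\Pr[k\in R_j^t]=p$. Thus $p$ is the *delivered* rate. With $\alpha_j=|R_j^t|/K$, define

$$\nu=\max_j\frac{\mathbb E[\alpha_j(1-\alpha_j)]}{p(K-1)}\le\frac1K,$$

and set $\nu=0$ if $K=1$. The inequality holds because $1-\alpha_j\le(K-1)/K$ whenever $\alpha_j>0$.

If coordinates are sampled at rate $p_0$ and averages are lost with probability $q$, then $p=p_0(1-q)$. We have $\nu=0$ when a loss affects all workers, and $\nu=q/K$ when workers miss the average independently.

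## 4. Results

Throughout, let

$$H=\frac1p,\qquad \Lambda=1+p\tau,\qquad N=\frac T\Lambda,\qquad \chi=\frac{\kappa H}N=\frac{\kappa(H+\tau)}T,\qquad S^2=\sigma^2+H\zeta^2 .$$

The quantity $N$ measures how many local steps survive the overwrites.

### 4.1. Convergence with Stale and Lost Messages

**Theorem 4.1 (Upper bound).** *Let $a=120\kappa\Lambda+3\tau_{\max}$ and $T\ge a$. Fix an integer $0\le t_0\le T/2$ and use*

$$\eta_t=\frac{6\Lambda}{\mu\,(a+(t-t_0)_+)}.$$

*Let $\hat\theta$ be the mean of $\bar\theta^t$ over $3T/4\le t<T$, and put $\mathcal I=\mu B^2(a/T)^3e^{-2t_0/a}$. Then*

$$\mu\,\mathbb E\|\hat\theta-\theta^\star\|^2\lesssim\mathcal E:=\mathcal I+\frac{\sigma^2}{\mu KN}+\min\{1,\nu+\chi\}\frac{S^2}{\mu N},\tag{3}$$

$$\mathbb Ef(\hat\theta)-f^\star\lesssim(1+\chi)\,\mathcal I+\frac{\sigma^2}{\mu KN}+(\nu+\chi)\frac{S^2}{\mu N}.\tag{4}$$

*If all $f_k$ are equal, then also $\mathbb Ef(\hat\theta)-f^\star\lesssim\mathcal E$.*

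To compare with (1), take equal objectives, no delay and $t_0=0$. The gradient bound behind (1) gives $\mu B\le G$ for $B=\|\theta^0-\theta^\star\|$. Hence, for $T\ge120\kappa$,

$$\mathbb Ef(\hat\theta)-f^\star\lesssim\frac{\sigma^2}{\mu KT}+\min\Big\{\frac{\sigma^2}{\mu T},\frac{\kappa H\sigma^2}{\mu T^2}\Big\}+\frac{\kappa^3G^2}{\mu T^3}.$$

The drift term has $H\sigma^2$ in place of $H^2G^2$, the last term loses a factor $H^3$, and there is no logarithm. Choosing $t_0=\lfloor T/2\rfloor$ makes the last term exponentially small.

Since $\nu\le1/K$, message loss with $\zeta=0$ affects the bound only through the delivered rate $p$.

### 4.2. A Matching Lower Bound

**Theorem 4.2 (Lower bound).** *Suppose every age equals $\tau$ and every message reaches all workers or none. Let $K$ be even, $D\ge3$, $\kappa\ge8$, $p\le1/2$, $T\ge H+\tau$ and $B\ge S/(\mu\sqrt N)$. For each of the inequalities*

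$$\mu\,\mathbb E\|\hat\theta-\theta^\star\|^2\gtrsim\frac{\sigma^2}{\mu KN}+\min\{1,\chi\}\frac{S^2}{\mu N},\tag{5}$$

$$\mathbb Ef(\hat\theta)-f^\star\gtrsim\frac{\sigma^2}{\mu KN}+\chi\frac{S^2}{\mu N},\tag{6}$$

*there is an instance on which it holds for every deterministic non-increasing sequence $\eta_t\in[0,1/L]$ and every deterministic convex combination $\hat\theta$ of $\bar\theta^0,\dots,\bar\theta^T$. If $\zeta=0$, the instance for (5) can be taken with all $f_k$ equal.*

In this setting $\nu=0$, so (5) and (6) match (3) and (4) apart from the transient. By strong convexity, (5) also matches the function-value bound for equal objectives. The right side of (6) is the rate in the abstract.

### 4.3. Choosing the Sharing Rate

The leading term stays within a constant factor of $\sigma^2/(\mu KT)$ exactly when $p\tau=O(1)$. Beyond that point, **sending more makes the worst-case error larger**, and no step sizes or averaging weights covered by Theorem 4.2 compensate for it.

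Suppose the bandwidth allows any $p\le1/H_0$. Then $p=1/\max\{H_0,\tau\}$ minimizes the right side of (6) up to a constant factor, and gives

$$\frac{\sigma^2}{\mu KT}+\frac{\kappa}{\mu T^2}\Big((H_0+\tau)\sigma^2+(H_0+\tau)^2\zeta^2\Big).$$

With this choice, uncorrected overwriting attains the synchronous rate for period $H_0+\tau$.

### 4.4. Random and Cyclic Masks

The drift lemma behind (1) is proved for *cyclic* masks: the coordinates are shuffled once and then visited in that order. Under delay, these masks behave differently from fresh random ones.

**Theorem 4.3 (Cyclic masks can diverge).** *Split the coordinates into $H\ge8$ equal blocks, and let step $t$ overwrite block $t+1\pmod H$ on all workers. Let every age equal $\tau=mH-h$, for integers $m\ge3$ and $1\le h\le H/8$. Take $\kappa\ge22$,*

$$f_k(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}{2D}\Big(\sum_j\theta_j\Big)^2,$$

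*and independent noise $\mathcal N(0,\sigma^2I/D)$ with $\sigma>0$. For any positive deterministic step sizes with $\eta_t\to0$, $\sum_t\eta_t=\infty$ and $|\eta_{t+1}-\eta_t|=O(\eta_t^2)$,*

$$\sup_t\mathbb E\|\bar\theta^t-\theta^\star\|^2=\infty .$$

This covers every schedule $c/(a+t)$ with $a,c>0$, including the one used for (1) and ours with $t_0=0$. With our schedule on the same instance, fresh random masks of the same size and delay give $\mathbb E\|\bar\theta^t-\theta^\star\|^2=O(1/t)$, by (8) below. The delays in Theorem 4.3 exceed $2H$, so it does not conflict with the reported experiments at short delays.

## 5. Conclusion

We determined the worst-case noise and drift errors of asynchronous SPARTA up to absolute constants. With random masks, a delay $\tau$ has the same effect on these errors as shortening the run from $T$ to $T/(1+p\tau)$ steps. With cyclic masks it can cause divergence.

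We do not claim that the transient or the term $\nu H\zeta^2/(\mu N)$ is tight. Adversarial delays, losses before aggregation and AdamW local updates are outside our model.

## References

T. Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

Anonymous. SPARTA: Sparse parameter averaging for reduced-bandwidth training. ICML submission, n.d.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 1969.

H. R. Feyzmahdavian, A. Aytekin, and M. Johansson. A delayed proximal gradient method with linear convergence rate. *IEEE MLSP*, 2014.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

A. Khaled, K. Mishchenko, and P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. *AISTATS*, 2020.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

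S. Lee, A. K. Sahu, C. He, and S. Avestimehr. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.

Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. *ICML*, 2018.

K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.

K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019a.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019b.

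R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 2021.

B. Woodworth et al. Is Local SGD better than minibatch SGD? *ICML*, 2020.

X. Wu, C. Liu, S. Magnússon, and M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. *ICML*, 2023.

C. Yu et al. Distributed learning over unreliable networks. *ICML*, 2019.

## A. Theoretical Analysis

### A.1. The Upper Bound

Translate so that $\theta^\star=0$. For a tuple $X=(X_1,\dots,X_K)$ and $c\in(0,1]$, put

$$\Xi(X)=\operatorname{avg}\|X_k-\bar X\|^2,\qquad \|X\|_c^2=\|\bar X\|^2+c\,\Xi(X)=(1-c)\|\bar X\|^2+c\operatorname{avg}\|X_k\|^2 .$$

Write $\langle\cdot,\cdot\rangle_c$ for the associated inner product. Let $c_t=\min\{1,\,2\nu+32L\eta_t/p\}$, which is non-increasing, and let $d^t=\operatorname{avg}d_k(\theta_k^t)$. Define

$$\Phi_t=\mathbb E\|\theta^t\|_{c_t}^2,\qquad W_t=\mathbb E\Big[\|u^t\|_{c_t}^2-\frac{c_tp}2\Xi(u^t)\Big],\qquad Q_t=\mathbb E\Big[\frac{\eta_t}2d^t+\frac{c_tp}{16}\Xi(\theta^t)\Big].$$

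Tracking distance and consensus error together is standard (Koloskova et al., 2020), and the two-phase step size follows Stich (2019b). The restriction $c_t\le1$ is what lets us handle a stale value without bounding its distance from the current one.

*Proof of Theorem 4.1.* Let $\pi_{j,s}=\Pr[\tau_j^t=s]$ and $A_{t,j}=\mathbb E(\bar u_j^t)^2$. Note that $\sum_jA_{t,j}\le W_t$. We sum Lemmas A.1 and A.2 below with the weights given by

$$a_t=a+(t-t_0)_+,\qquad\lambda_t=3/a_t,\qquad\Gamma_0=1,\qquad\Gamma_{t+1}=(1+\lambda_t)\Gamma_t .$$

The choice of $a$ gives $\eta_t\le1/(20L)$ and $\lambda_t\tau_{\max}\le1$. For $s\le\tau_{\max}$ we therefore have $\Gamma_s\le3$ and $\Gamma_{t+s+1}\le(1+2s\lambda_t)\Gamma_{t+1}$. Shifting the time index and separating the negative times gives

$$\sum_{t<T}\Gamma_{t+1}\sum_j\Big(\sum_s\pi_{j,s}A_{t-s,j}-A_{t,j}\Big)\le3\tau B^2+\sum_{t<T}2\tau\lambda_t\Gamma_{t+1}W_t .$$

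By Lemma A.2,

$$\sum_{t<T}\Gamma_{t+1}\Phi_{t+1}\le3p\tau B^2+\sum_{t<T}\Gamma_t\rho_tW_t,\qquad\rho_t=(1+\lambda_t)(1+2p\tau\lambda_t).$$

Since $\mu\eta_t=2\Lambda\lambda_t$, we have $1\le\rho_t\le e^{\mu\eta_t}\le2$ and $\rho_t(1-\mu\eta_t)\le1$. Insert Lemma A.1 and telescope:

$$\Gamma_T\Phi_T+\sum_{t<T}\Gamma_tQ_t\le3\Lambda B^2+2\sum_{t<T}\Gamma_t\eta_t^2\Big(\frac{\sigma^2}K+11c_tS^2\Big).\tag{7}$$

For $t\ge t_0$, the weight $\Gamma_t$ is proportional to $a_t(a_t+1)(a_t+2)$. As $T/2\le a_T\le2T$, this gives $\Gamma_t/\Gamma_T\asymp(a_t/T)^3$. In the first phase, $\sum_{t<t_0}\Gamma_t\le a\Gamma_{t_0}/3$ and $\Gamma_{t_0}\ge e^{2t_0/a}$. Hence

$$\frac1{\Gamma_T}\lesssim\Big(\frac aT\Big)^3e^{-2t_0/a},\qquad\sum_{t<T}\frac{\Gamma_t}{\Gamma_T}a_t^{-i}\lesssim T^{1-i}\quad(i=2,3).$$

Divide (7) by $\Gamma_T$ and use each of the two upper bounds in the definition of $c_t$. We obtain

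$$\Phi_T+\sum_{t<T}\frac{\Gamma_t}{\Gamma_T}Q_t\lesssim\frac\Lambda\mu\,\mathcal E.\tag{8}$$

For $3T/4\le t<T$ we have $\Gamma_t\asymp\Gamma_T$ and $\eta_t\asymp\Lambda/(\mu T)$. On this range,

$$\frac{c_tp}{16\eta_t}\ge\min\Big\{2L,\frac p{16\eta_t}\Big\}\gtrsim\frac L{\max\{1,\chi\}}.$$

So the time average of $\mathbb Ed^t$ over this range is $O(\mathcal E)$, and that of $L\,\mathbb E\,\Xi(\theta^t)$ is $O(\max\{1,\chi\}\mathcal E)$.

Now $d^t\ge\frac\mu2\|\bar\theta^t\|^2$, and for equal objectives $d^t\ge f(\bar\theta^t)-f^\star$. Jensen's inequality gives (3) and the last claim of the theorem. In general, smoothness and (9) below give

$$f(\bar\theta^t)-f^\star=\operatorname{avg}d_k(\bar\theta^t)\le\tfrac32\big(d^t+L\,\Xi(\theta^t)\big).$$

Thus $\mathbb Ef(\hat\theta)-f^\star\lesssim\max\{1,\chi\}\mathcal E$. This implies (4), because $\sigma^2/K\le S^2$. □

**Lemma A.1 (Local update).** *If $\eta_t\le1/(20L)$, then*

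$$W_t\le(1-\mu\eta_t)\Phi_t-Q_t+\eta_t^2\Big(\frac{\sigma^2}K+11c_tS^2\Big).$$

*Proof.* Condition on the past, drop the index $t$, and write $\Xi=\Xi(\theta)$. Let $g_k=\nabla d_k(\theta_k)$ and $g_k^\star=\nabla f_k(0)$. Then $u=\theta-\eta(g+g^\star+\xi)$ and $\bar g^\star=0$.

Each $d_k$ is $L$-smooth and $\mu$-strongly convex, with minimum $d_k(0)=0$. Therefore $\|g_k\|^2\le2Ld_k(\theta_k)$ and $\langle g_k,\theta_k\rangle\ge d_k(\theta_k)+\frac\mu2\|\theta_k\|^2$. In particular,

$$\big|\operatorname{avg}\langle g_k,\theta_k-\bar\theta\rangle\big|\le\sqrt{2Ld\,\Xi}\le\frac d2+L\Xi.\tag{9}$$

We also have $\langle g,\theta\rangle_c=\operatorname{avg}\langle g_k,\theta_k\rangle-(1-c)\operatorname{avg}\langle g_k,\theta_k-\bar\theta\rangle$, and the choice of $c$ ensures $2\eta(1-c)L\le cp/16$. These facts give the first inequality below. The others follow from Young's inequality, the noise assumption and Jensen's inequality:

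$$\begin{aligned}
-2\eta\langle g,\theta\rangle_c&\le-\eta d-\mu\eta\|\theta\|_c^2+\tfrac{cp}{16}\Xi,\\
-2\eta\langle g^\star,\theta\rangle_c&\le2\eta c\zeta\sqrt\Xi\le\tfrac{cp}8\Xi+8c\eta^2\zeta^2/p,\\
\eta^2\|g+g^\star\|_c^2&\le\eta^2(4Ld+2c\zeta^2),\\
\eta^2\,\mathbb E\|\xi\|_c^2&=\eta^2\big(\tfrac{1-c}K+c\big)\operatorname{avg}\mathbb E\|\xi_k\|^2\le\eta^2\big((\tfrac1K+c)\sigma^2+4Ld\big),\\
-\tfrac{cp}2\,\mathbb E\,\Xi(u)&\le-\tfrac{cp}2\,\Xi\big(\theta-\eta(g+g^\star)\big)\le-\tfrac{cp}4\Xi+cp\eta^2(2Ld+\zeta^2).
\end{aligned}$$

Add these to $\|\theta\|_c^2$. The coefficient of $\Xi$ is $-cp/16$. The coefficient of $d$ is at most $-\eta+10L\eta^2\le-\eta/2$. The terms in $\zeta^2$ total at most $11c\eta^2\zeta^2/p$. Taking expectations finishes the proof. □

**Lemma A.2 (Stale overwrite).**

$$\Phi_{t+1}\le W_t+p\sum_j\Big(\sum_s\pi_{j,s}A_{t-s,j}-A_{t,j}\Big).$$

*Proof.* Fix $j$ and condition on everything through local update $t$. Let $x=\bar u_j^t$, $e_k=u_{k,j}^t-x$ and $V=\operatorname{avg}e_k^2$. Let $z$ be the stale average and $\alpha=|R_j^t|/K$. The new mean is

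$$\bar\theta_j^{t+1}=(1-\alpha)x+\alpha z-\frac1K\sum_{k\in R_j^t}e_k .$$

Given $\alpha$ and $z$, the last term has mean zero and variance $\alpha(1-\alpha)V/(K-1)$, by the formula for sampling without replacement. Since $\alpha$ and $z$ are independent, convexity of the square gives

$$\mathbb E(\bar\theta_j^{t+1})^2\le(1-p)x^2+p\,\mathbb Ez^2+p\nu V .$$

Each worker is overwritten with probability $p$, so

$$\mathbb E\operatorname{avg}(\theta_{k,j}^{t+1})^2=(1-p)(x^2+V)+p\,\mathbb Ez^2 .$$

Combine these with weights $1-c_t$ and $c_t$. As $(1-c_t)\nu\le c_t/2$, the result is at most $x^2+c_t(1-p/2)V+p(\mathbb Ez^2-x^2)$. Sum over $j$, take expectations, and use $c_{t+1}\le c_t$. □

### A.2. The Lower Bound

We show that the expected iterate stays on one side of the optimum at all times, so that averaging cannot remove the error. The use of a piecewise quadratic to bias SGD, as in (10), is due to Woodworth et al. (2020) and Glasgow et al. (2022). Giving workers nearly parallel quadratics, as the third term of (11) does, is in the spirit of Patel et al. (2024).

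Call the first three coordinates $x,y,v$, and start at $\theta^0=(B,0,\dots,0)$. The first instance is

$$f_k(\theta)=\frac\mu2\|\theta\|^2+\frac\mu2(-x)_+^2,\tag{10}$$

with independent $\mathcal N(0,\sigma^2)$ noise in coordinate $x$.

For the second, give half the workers the sign $s_k=1$ and the others $s_k=-1$. Put $\ell=\min\{L/4,\mu N/H\}$ and $\gamma=\sqrt{\mu/\ell}$. The assumption $T\ge H+\tau$ says that $N\ge H$, so $\ell\ge\mu$. For $\epsilon\in\{0,\sqrt{H/(16N)}\}$, let

$$f_k(\theta)=\frac\mu2\|\theta\|^2+\frac\ell2\big[(y-\gamma x)_+^2+(-y-\gamma x)_+^2\big]+\frac L{16}(v-s_k\epsilon x)^2-s_k\zeta'y.\tag{11}$$

Let $S_0=\max\{\sigma,\sqrt H\zeta\}$. If $S_0=\sigma$, take $\zeta'=0$ and independent $\mathcal N(0,\sigma^2)$ noise in coordinate $y$. Otherwise take $\zeta'=\zeta$ and no noise.

The smoothness constant of (11) is at most $\mu+2\ell+L(1+\epsilon^2)/8\le L$. Both instances satisfy our assumptions, with $\theta^\star=0$ and $f^\star=0$.

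*Proof of Theorem 4.2.* A nonnegative lower bound on $\mathbb E\bar x^t$ for all $t\le T$ passes to the first coordinate $\hat x$ of $\hat\theta$, and $\mathbb E\hat x^2\ge(\mathbb E\hat x)^2$. Lemma A.3 below thus gives the first term of both (5) and (6).

Lemma A.4 gives

$$\mu\,\mathbb E\hat x^2\gtrsim\frac{\ell H}{\mu N}\cdot\frac{S^2}{\mu N}\asymp\min\{1,\chi\}\frac{S^2}{\mu N}.$$

With $\epsilon=0$ this is the second term of (5), and the objectives are equal if $\zeta=0$. With $\epsilon^2=H/(16N)$, averaging (11) over the workers shows that

$$f(\theta)\ge\Big(\frac\mu2+\frac{L\epsilon^2}{16}\Big)x^2\gtrsim(1+\chi)\mu x^2 .$$

Since $(1+\chi)\min\{1,\chi\}\ge\chi$, this gives the second term of (6). For each inequality, choose the instance belonging to the larger term. □

**Lemma A.3 (Bias from noise).** *On (10), $\mathbb E\bar x^t\ge\beta/12$ for all $t\le T$, where $\beta=\sigma/(6\mu\sqrt{KN})$.*

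*Proof.* Fix the masks and unwind (2) from time $t$. The tuple $(x_k^t)_k$ is obtained from the common value $B$ by some number $n$ of distinct local steps, some of which are followed by exact averaging. The expectation $n_t$ of this number satisfies $n_0=0$ and

$$n_{t+1}=(1-p)(n_t+1)+p\,(n_{t-\tau}+1)\mathbf 1_{t\ge\tau}.$$

Induction gives $n_t\le(t+\tau)/\Lambda\le2N$. So $n\le4N$ with probability at least $1/2$.

Condition on the masks and renumber the surviving steps $0,\dots,n-1$. Write $\eta_i$ for their step sizes and $X_k^i$ for the values before step $i$. Put $M_i=\mathbb E\bar X^i$ and $\Pi_i=\prod_{r<i}(1-2\mu\eta_r)$. Since $\partial_xf=\frac32\mu x-\frac12\mu|x|$,

$$M_{i+1}=\big(1-\tfrac32\mu\eta_i\big)M_i+\tfrac12\mu\eta_i\operatorname{avg}\mathbb E|X_k^i|.\tag{12}$$

As $B\ge\beta$, it follows that $M_i\ge\Pi_i\beta\ge0$.

Suppose $1\le n\le4N$. Write each of the $nK$ noise variables as $-\sigma Z/\sqrt{nK}$ plus a residual, where $Z$ is standard normal and independent of all the residuals. Fix the residuals. The gradient step is a map of slope at least $1-2\mu\eta_i\ge0$, and averaging preserves a common lower bound on slopes. By induction, $X_k^i$ has slope at least

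$$\frac{\sigma(1-\Pi_i)}{2\mu\sqrt{nK}}$$

as a function of $Z$.

A function $\varphi$ of slope at least $s\ge0$ satisfies $|\varphi(Z)|+|\varphi(-Z)|\ge2s|Z|$. As $\mathbb E|Z|\ge2/3$, we get $\mathbb E|X_k^i|\ge(1-\Pi_i)\beta$. Together with $M_i\ge\Pi_i\beta$, this yields $\operatorname{avg}\mathbb E|X_k^i|\ge\beta/2$. Induction in (12) now gives $M_n\ge\beta/6$, which also holds if $n=0$. Averaging over the masks proves the lemma. □

**Lemma A.4 (Bias from drift).** *Let $\eta_*=1/(16\mu N)$ and $b=\frac1{64}\sqrt{\ell H/\mu}\;\eta_*S_0$. On (11), $\mathbb E\bar x^t\ge b/2$ for all $t\le T$.*

*Proof.* Call step $t$ *active* if $\eta_t\ge\eta_*$ and $\sum_{i<t}\eta_i\ge H\eta_*$.

**Step 1: the size of $y$.** We claim that at an active step,

$$\mathbb E|y_k^t|\ge\eta_*\sqrt H\,S_0/32.\tag{13}$$

Let $r\le t$ be the last time at which $y$ had just been overwritten, with $r=0$ if there is none. With probability at least $(1-p)^{\lceil H\rceil}\ge1/8$, we have $r\le(t-\lceil H\rceil)_+$. Condition on any masks with this property. Since step $t$ is active and the step sizes are non-increasing, $\sum_{i=r}^{t-1}\eta_i\ge H\eta_*$. Put $\Pi=\prod_{i=r}^{t-1}(1-3\ell\eta_i)$. As $3\ell H\eta_*\le1$,

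$$1-\Pi\ge1-e^{-3\ell H\eta_*}\ge\tfrac32\ell H\eta_* .$$

The function $\partial_yf_k+s_k\zeta'$ vanishes at $y=0$, and it is increasing and $3\ell$-Lipschitz in $y$. So for $r\le i<t$,

$$y_k^{i+1}=\alpha_iy_k^i+\eta_i(s_k\zeta'-\xi_k^i),\qquad\alpha_i\ge1-3\ell\eta_i\ge0,$$

where $\xi_k^i$ is the noise in coordinate $y$ and $\alpha_i$ is determined before it is drawn.

In the noiseless case, the reflection $(x,y,v)\mapsto(x,-y,-v)$ exchanges the two groups of workers. All averages of $y$ are therefore zero, and $y_k^r=0$. Induction gives $s_ky_k^t\ge\zeta(1-\Pi)/(3\ell)\ge\zeta H\eta_*/2$.

In the noisy case, compare with the process $\tilde y^r=0$, $\tilde y^{i+1}=(1-3\ell\eta_i)\tilde y^i-\eta_i\xi_k^i$. If $\varphi$ is even, convex and Lipschitz, then so is $z\mapsto\mathbb E\varphi(z-\eta_i\xi_k^i)$, which is thus non-decreasing in $|z|$. Induction on $i$ gives $\mathbb E\varphi(y_k^i)\ge\mathbb E\varphi(\tilde y^i)$ for all such $\varphi$. The variable $\tilde y^t$ is a centered Gaussian. Using $\eta_i\ge\eta_*$ and $6\ell\eta_i\ge1-(1-3\ell\eta_i)^2$, its variance is

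$$\sigma^2\sum_{i=r}^{t-1}\eta_i^2\prod_{i<i'<t}(1-3\ell\eta_{i'})^2\ge\sigma^2\eta_*\frac{1-\Pi^2}{6\ell}\ge\frac{\sigma^2\eta_*^2H}4 .$$

Taking $\varphi=|\cdot|$ gives $\mathbb E|y_k^t|\ge\sigma\eta_*\sqrt H/4$. In both cases, multiplying by the probability $1/8$ proves (13).

**Step 2: a recursion for the means.** Let $m_t=\mathbb E\bar x^t$ and $w_t=\mathbb E\operatorname{avg}(s_kv_k^t)$. A superscript $+$ denotes the value after the local update, with $m_t^+=B$ and $w_t^+=0$ for $t<0$. With $J_t=\frac L8\eta_t(\epsilon m_t-w_t)$,

$$m_t^+=(1-\mu\eta_t)m_t-\epsilon J_t+\eta_tF_t,\qquad w_t^+=(1-\mu\eta_t)w_t+J_t,$$

where

$$F_t=\ell\gamma\,\mathbb E\operatorname{avg}\big[(y_k^t-\gamma x_k^t)_++(-y_k^t-\gamma x_k^t)_+\big]\ge0 .$$

The bracket is at least $|y_k^t|-\gamma x_k^t$. By (13), $F_t\ge2\mu b-\mu m_t$ at active steps. Since the signs sum to zero, the overwrite gives

$$m_{t+1}=(1-p)m_t^++p\,m_{t-\tau}^+,\qquad w_{t+1}=(1-p)w_t^+ .$$

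Both operations preserve the conditions $m\ge0$ and $0\le w\le\epsilon m$. For the local update, this follows from $J_t\ge0$, from $m_t^+\ge(1-\mu\eta_t-\frac L8\eta_t\epsilon^2)m_t$, and from

$$\epsilon m_t^+-w_t^+\ge\big(1-\mu\eta_t-\tfrac L8\eta_t(1+\epsilon^2)\big)(\epsilon m_t-w_t)\ge0 .$$

Hence $P=m+\epsilon w$ satisfies $(1-\epsilon^2)P\le m\le P$. The term $J_t$ cancels in its update:

$$P_t^+=(1-\mu\eta_t)P_t+\eta_tF_t,\qquad P_{t+1}\ge(1-p)P_t^++p(1-\epsilon^2)P_{t-\tau}^+.\tag{14}$$

**Step 3: a lower barrier.** At an active step, $P_t^+\ge(1-2\mu\eta_t)P_t+2\mu\eta_tb\ge\min\{P_t,b\}$. At any step, $P_t^+\ge\min\{P_t,b\}-\mu\eta_tb$.

Let $\delta_t=\mu\eta_t$ if $\sum_{i<t}\eta_i<H\eta_*$, and $\delta_t=0$ otherwise. Then $\sum_t\delta_t\le\mu(H\eta_*+1/L)\le3/16$, and in all cases

$$P_t^+\ge\min\{P_t,b\}-b\Big(\frac1{16N}+\delta_t\Big).$$

We prove by induction that

$$P_t\ge b\Big(1-\frac{t+\tau}{8T}-\sum_{i<t}\delta_i\Big).$$

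The case $t=0$ holds because $B\ge b$. If the claim holds through time $t$, then for $t'\in\{t,t-\tau\}$, including negative $t'$,

$$P_{t'}^+\ge b\Big(1-\frac{t'+\tau}{8T}-\frac1{16N}-\sum_{i\le t}\delta_i\Big).$$

The right side is at most $b$, and $p\epsilon^2\le1/(16N)$. So (14) gives

$$P_{t+1}\ge b\Big(1-\frac{t+\tau-p\tau}{8T}-\frac1{8N}-\sum_{i\le t}\delta_i\Big).$$

As $1/N=(1+p\tau)/T$, this is the claim at time $t+1$.

For $t\le T$ we conclude that $P_t\ge9b/16$. Finally $\epsilon^2\le1/16$, so $m_t\ge\frac{15}{16}P_t\ge b/2$. □

### A.3. Divergence of Cyclic Masks

Instability of asynchronous linear iterations goes back to Chazan and Miranker (1969). The Hessian in Theorem 4.3 is of the type that Sun and Ye (2021) use to separate cyclic from random coordinate descent. Here the fixed delay creates an oscillating mode that every sufficiently small step size amplifies.

*Proof of Theorem 4.3.* Suppose that $\sup_t\mathbb E\|\bar\theta^t\|^2<\infty$. For random variables, $O(\cdot)$ refers to the $L^2$ norm $\|\cdot\|_2$ at large times. Constants may depend on everything except time. For bounded $s$, the assumptions give $\eta_{t+s}=\eta_t+O(\eta_t^2)$.

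**Step 1: a scalar recursion.** Let $\vartheta_j^t$ be the mean of $\bar\theta^t$ over block $j$, with block indices taken modulo $H$. The local update subtracts

$$\eta_t\Big(\mu\vartheta_j^t+\frac{L-\mu}H\sum_{j'}\vartheta_{j'}^t+\xi_j^t\Big)$$

from it, where the $\xi_j^t$ are now i.i.d. centered Gaussians of positive variance.

Let $z_t=\vartheta_t^t$, the value of the block just overwritten. For $0\le j<H$, block $t-j$ has taken $j$ local steps since its overwrite, so $\vartheta_{t-j}^t=z_{t-j}+O(\eta_t)$. Put $M=mH=\tau+h$. By (2), $z_{t+M}$ is the value of block $t$ after local update $t+h-1$. Hence

$$z_{t+M}=z_t-\eta_t\sum_{l=0}^{h-1}\Big(\mu z_t+\frac{L-\mu}H\sum_{j=0}^{H-1}z_{t+l-j}+\xi_t^{t+l}\Big)+O(\eta_t^2).\tag{15}$$

**Step 2: an unstable mode.** For each $m\ge3$ there is an integer $r$ with $2/3\le r/m\le5/6$. Put $\psi=\pi r/m$ and $\omega=e^{2\mathrm i\psi/H}$, so that $\omega^M=1$. Define

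$$Z_n=\sum_{t=nM}^{nM+M-1}\omega^{-t}z_t,\qquad G_n=\sum_{t=nM}^{nM+M-1}\sum_{l=0}^{h-1}\omega^{-t}\xi_t^{t+l},$$

and abbreviate $\eta=\eta_{nM}$. By (15), $z_{t+M}=z_t+O(\eta_t)$. So for $|s|<H$, replacing $z_t$ by $z_{t+s}$ in $Z_n$ gives $\omega^sZ_n+O(\eta)$. Summing (15) yields

$$Z_{n+1}=(1-\eta\lambda)Z_n-\eta G_n+O(\eta^2),\qquad\lambda=h\mu+\frac{L-\mu}H\sum_{l<h}\sum_{j<H}\omega^{l-j}.\tag{16}$$

Evaluating the geometric sums,

$$\frac{\operatorname{Re}\lambda}h=\mu+(L-\mu)\,\frac{\sin(h\psi/H)}{h\sin(\psi/H)}\cdot\frac{\sin\psi}{H\sin(\psi/H)}\cdot\cos\big((1-h/H)\psi\big).$$

We have $2\pi/3\le\psi\le5\pi/6$ and $h\le H/8$. The first fraction is at least $\sin(5\pi/48)/(5\pi/48)>0.98$. The second is at least $\sin(5\pi/6)/(5\pi/6)>0.19$. The cosine is at most $\cos(7\pi/12)<-0.258$. Their product is below $-1/21$. Since $\kappa\ge22$, it follows that $\varrho:=-\operatorname{Re}\lambda>0$.

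**Step 3: growth.** Distinct pairs $(t,l)$ with $0\le l<h$ index distinct noise variables $\xi_t^{t+l}$. So the $G_n$ are independent and centered, with a common second moment $g>0$.

Moreover, $G_n$ involves only steps at or after $nM$, while $Z_{n-1}$ depends only on earlier steps. Applying (16) at index $n-1$ therefore gives $\mathbb E[Z_nG_n^*]=O(\eta^2)$, where $*$ denotes complex conjugation. Taking second moments in (16), for some constant $C$,

$$\|Z_{n+1}\|_2^2\ge(1+2\varrho\eta)\|Z_n\|_2^2+g\eta^2-C\eta^2\|Z_n\|_2-C\eta^3 .$$

By Young's inequality, $C\eta^2\|Z_n\|_2\le\varrho\eta\|Z_n\|_2^2+C^2\eta^3/(4\varrho)$. Thus for all large $n$,

$$\|Z_{n+1}\|_2^2\ge(1+\varrho\eta_{nM})\|Z_n\|_2^2+\tfrac12g\,\eta_{nM}^2 .$$

Since $\sum_n\eta_{nM}=\infty$, we get $\|Z_n\|_2\to\infty$. This contradicts the assumed bound on the iterates. □
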